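\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dc}{d_{\mathrm{cvx}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{How many jumps are enough? Uniform Gaussian approximation of shot noise representations in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many jumps of an infinitely divisible vector in $\R^P$ must be kept when the others are replaced by a Gaussian. For every infinitely divisible law and every $N\ge P$, we construct a truncation that keeps at most $N$ jumps on average and has error at most $CP^{3/2}N^{-1/2}\min\{\log(eN/P),P^{3/2}\}$ over all convex sets. The constant is absolute, the order $N^{-1/2}$ is optimal, and the discarded jumps need not obey a central limit theorem. For laws with radially non-increasing L\'evy densities, which include all self-decomposable laws, we find the exact order of the worst-case total variation error, jointly in $P$ and $N$. Capped at one, it is $P/\sqrt N$ in general and $P^{3/2}/N$ under symmetry. Adding jumps on the truncation boundary improves these rates to $P^{3/2}/N$ and $P^{5/2}/N^2$. In the worst case, no replacement of the driving noise by a process with independent increments and $N$ expected jumps does better. The symmetric rates hold for linear stochastic differential equations driven by any multivariate normal variance-mean process, with an explicit correction for skewness, and the approximating models remain conditionally Gaussian.
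\end{abstract}

\section{Introduction}

L\'evy processes of infinite activity are standard models for heavy-tailed disturbances in finance and in object tracking~\cite{CT,GRK}. To simulate such a process, or to use it inside a Monte Carlo inference algorithm, one usually keeps finitely many of its jumps and replaces the others by a Gaussian with the same mean and covariance. The cost grows with the number of jumps kept, so the basic practical question is how large this number must be.

Our motivating example is the L\'evy state space model~\cite{GRK}, given by the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX(t)=AX(t)\,dt+H\,dW(t),\qquad X(t)\in\R^p,
\end{equation}
where $W$ is a L\'evy process. If the state is needed at $n$ times, the object to be approximated is an infinitely divisible vector of dimension $P=np$. In Bayesian inference the matrices and the L\'evy measure are also unknown. A useful answer should therefore be explicit in $P$ and uniform over models.

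The classical approach is to prove a central limit theorem for the discarded jumps. Asmussen and Rosi\'nski~\cite{AR} give a necessary and sufficient condition and a Berry--Esseen bound in dimension one, and Cohen and Rosi\'nski~\cite{CR} treat the multivariate limit. Our starting point is the work of Tapia Costa, Kontoyiannis and Godsill~\cite{TKG}. They consider scalar normal variance-mean (NVM) processes and truncate the jumps of the subordinator, which keeps the model conditionally Gaussian. They prove a functional limit theorem for the residual and bound its Kolmogorov distance from normality. They also show that the Gaussian limit fails for the normal-Gamma process, and they ask whether a Gaussian fit is still useful in that case and how the theory extends to multivariate noise.

Stronger metrics and higher-order schemes have also been studied. Carpentier, Duval and Mariucci~\cite{CDM} give sharp total variation bounds for $n$ increments of a scalar residual, in terms of its third and fourth cumulants and under a condition on its characteristic function. Bally and Qin~\cite{BQ} treat total variation for jump equations. Chi~\cite{Chi} obtains total variation bounds, including multivariate ones, by matching further cumulants. Kohatsu-Higa, Ortiz-Latorre and Tankov~\cite{KOT} optimise the error on smooth test functions at a given jump rate, and reach arbitrarily high order for a fixed, regularly varying L\'evy measure. Berry--Esseen theorems over convex sets~\cite{Bentkus,Ling,Zhilova} apply to a residual whose jumps are small compared with its own covariance. As far as we know, no existing result bounds the error over convex sets, or in total variation, by a function of $P$ and the number of kept jumps alone.

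This paper gives such bounds. We compare the whole vector with its approximation, so that the kept jumps help to conceal the error in the residual. Theorem~\ref{thm:convex} holds for \emph{every} infinitely divisible law. It shows that $N\ge P$ expected jumps give an error over convex sets of the optimal order $N^{-1/2}$, with a constant polynomial in $P$. Total variation requires some regularity, as the Poisson law shows. For a class containing all self-decomposable laws, Theorems~\ref{thm:tv} and~\ref{thm:lower} give the following worst-case errors, up to constants and capped at one.
\begin{center}
\begin{tabular}{l|cc}
 & Gaussian replacement & Best finite-activity driving noise\\ \hline
General jumps & $P/N^{1/2}$ & $P^{3/2}/N$\\
Symmetric jumps & $P^{3/2}/N$ & $P^{5/2}/N^{2}$
\end{tabular}
\end{center}
The Gamma and normal-Gamma processes are extremal. Theorem~\ref{thm:nvm} treats multivariate NVM noise with an arbitrary subordinator. For~\eqref{eq:sde} with symmetric NVM noise, it implies that order $n^{1/4}p^{5/4}$ jumps per step approximate the joint law of all $n$ states to any fixed total variation accuracy. The power of $n$ cannot be reduced in the worst case.

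Several ingredients have earlier sources. Our truncation is defined by an equation of the same form as Maronna's robust scatter estimator~\cite{Maronna}, and it plays the role that Lewis weights play in row sampling~\cite{CP}. Using the concentration function of the large jumps is classical in work on Kolmogorov's uniform limit theorem~\cite{LeCam,GZZ}. Here we need an anti-concentration inequality near arbitrary convex surfaces, Lemma~\ref{lem:shell}. Related inequalities are known for Gaussian laws~\cite{Ball} and, in fixed dimension, for Rademacher sums~\cite{FKS,GK}. In total variation we use splitting and integration by parts as in~\cite{BC}, and the device of placing extra jumps at the truncation level comes from~\cite{KOT}.

\section{Background: shot noise representations}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\preceq$ for the positive semidefinite order. The distances $\dtv(X,Y)$ and $\dc(X,Y)$ are the suprema of $|\PP(X\in\cC)-\PP(Y\in\cC)|$ over Borel sets and over convex Borel sets, respectively. By inner regularity, compact convex sets suffice for $\dc$. Both distances are invariant under invertible affine maps, and neither increases when a common independent summand is added. The Wasserstein distance of order one is $\mathcal W_1$.

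The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute, except in Section~\ref{sec:tv}, where they may depend on the constants $\rho$ and $M$ below.

\subsection{Marked representations}

Let $X$ be infinitely divisible in $\R^P$, with L\'evy measure $\nu$ and any drift and Gaussian part. Following~\cite{Rosinski}, we generate each jump from a latent mark and an independent innovation. A \emph{marked representation} consists of a $\sigma$-finite measure space $(E,\Lambda)$, non-zero $P\times d$ matrices $a(x)$, and random vectors $\xi_x\in\R^d$, measurable in $x\in E$, such that
\begin{equation}\label{eq:rep}
\nu(\cdot)=\int_E\PP\big(a(x)\xi_x\in\cdot\big)\,\Lambda(dx)\ \text{ on }\R^P\setminus\{0\},
\qquad \int_E(1\wedge|a|^2)\,d\Lambda<\infty .
\end{equation}
Every $X$ has the \emph{plain} representation $\Lambda=\nu$, $a(v)=v$, $\xi=1$.

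Suppose that $D\subset E$ satisfies $\Lambda(D^c)<\infty$ and $\int_D\E|a\xi|^2d\Lambda<\infty$. Then $X=K+R$ with independent terms. The \emph{residual} $R$ is the centred sum of the jumps with marks in $D$. The vector $K$ consists of a drift, the Gaussian part, and a compound Poisson sum with $\Lambda(D^c)$ terms on average. The \emph{Gaussian approximation} of $X$ is $K+G$, where $G\sim\mathcal N(0,\Cov R)$ is independent of $K$.

\subsection{Regular representations}\label{sec:regular}

For total variation we use the following condition, with constants $\rho\in(0,1]$ and $M\ge1$.
\begin{itemize}
\item[(S)] For each $x$, the coordinates of $\xi_x$ are independent. Each has centred $L^{10}$ norm at most $M$, and its law dominates $\rho$ times Lebesgue measure on a unit interval, chosen measurably in $x$.
\end{itemize}
A representation is \emph{regular} if it satisfies (S) and $|\E\xi_x|\le M$ for all $x$. It is \emph{symmetric} if every $\xi_x$ has a symmetric law.

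\emph{Radially non-increasing densities.} Suppose that in polar coordinates $\nu(dr,d\omega)=h_\omega(r)\,dr\,\sigma(d\omega)$, with each $h_\omega$ non-increasing. Then~\eqref{eq:rep} holds with $\Lambda=-r\,dh_\omega(r)\,\sigma(d\omega)$, $a(r,\omega)=r\omega$, and $\xi$ uniform on $[0,1]$. If $\nu$ is symmetric, we may take $\xi$ uniform on $[-1,1]$. These representations are regular, with $\rho=1/2$ and $M=1$. The class contains all self-decomposable laws~\cite[Theorem~15.10]{Sato}, in particular the stable and Gamma laws. Integrals of bounded deterministic kernels over $[0,T]$ against such L\'evy processes are also regular, since the jump time can be added to the mark.

\emph{NVM processes.} Let $Z$ be a driftless subordinator with L\'evy measure $Q$, let $B$ be an independent standard Brownian motion in $\R^d$, and let $\beta\in\R^d$. Put
\begin{equation}\label{eq:nvm}
W(t)=\beta Z(t)+B(Z(t)),\qquad X=\int_0^Tf(u)\,dW(u).
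\end{equation}
Here $f$ is a measurable $P\times d$ matrix function, with $|f|$ bounded away from zero and infinity. These two bounds play no quantitative role. The scalar processes of~\cite{TKG} correspond to $d=1$ and $\beta=\mu_W/\sigma_W$, with $\sigma_W$ absorbed into $f$. A marked representation of $X$ is
\[
x=(u,z),\qquad \Lambda=du\,Q(dz),\qquad a=\sqrt z\,f(u),\qquad \xi\sim\mathcal N(\sqrt z\,\beta,I).
\]
It satisfies (S) with absolute constants, and it is regular and symmetric when $\beta=0$.

\section{Truncation by leverage}\label{sec:trunc}

A jump should count as small if it is small compared with the spread of $X$ in its direction. Since $X$ may have no moments, we measure this spread by a clipped covariance. For $\Sigma\succeq0$ with pseudo-inverse $\Sigma^+$, define the \emph{leverage} of a mark by
\[
\ell_\Sigma(x)=\tr\big(a(x)^T\Sigma^+a(x)\big)
\]
if the columns of $a(x)$ lie in the range of $\Sigma$, and by $\ell_\Sigma(x)=\infty$ otherwise.

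\begin{lemma}\label{lem:leverage}
For every marked representation and every $\tau>0$ there is a matrix $\Sigma\succeq0$ such that, with $\ell=\ell_\Sigma$,
\begin{equation}\label{eq:fixed}
\Sigma=\int\Big(1\wedge\frac\tau\ell\Big)aa^T\,d\Lambda
\qquad\text{and}\qquad
\int\Big(1\wedge\frac\ell\tau\Big)d\Lambda\le\frac P\tau .
\end{equation}
\end{lemma}

\begin{proof}
For positive definite $\Sigma$ let $F(\Sigma)=\int(1\wedge\tau/\ell_\Sigma)aa^Td\Lambda$. This is finite by~\eqref{eq:rep}, and $F$ preserves the order $\preceq$. By dominated convergence,
\[
r^{-1}\tr F(rI)=\int(\tau\wedge|a|^2/r)\,d\Lambda\to0\qquad\text{as }r\to\infty .
\]
Hence $F(\Sigma_0)\preceq\Sigma_0$ for $\Sigma_0=rI$ with $r$ large. Put $\Sigma_{k+1}=(\Sigma_k+F(\Sigma_k))/2$. If $F(\Sigma_k)\preceq\Sigma_k$, then $\Sigma_{k+1}\preceq\Sigma_k$ and $F(\Sigma_{k+1})\preceq F(\Sigma_k)\preceq\Sigma_{k+1}$. Thus the $\Sigma_k$ are positive definite and decrease to some $\Sigma\succeq0$.

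The identity $v^T\Sigma_k^{-1}v=\sup_y(2\ip yv-y^T\Sigma_ky)$ shows that $\ell_{\Sigma_k}\uparrow\ell_\Sigma$. Also $F(\Sigma_k)=2\Sigma_{k+1}-\Sigma_k\to\Sigma$, so dominated convergence gives the first part of~\eqref{eq:fixed}. Finally,
\[
\int(\tau\wedge\ell_{\Sigma_k})\,d\Lambda=\tr\big(\Sigma_k^{-1}F(\Sigma_k)\big)\le P,
\]
and monotone convergence gives the second part.
\end{proof}

The \emph{leverage truncation} at level $\tau$ discards the set $D=\{\ell\le\tau\}$. By~\eqref{eq:fixed} it keeps at most $P/\tau$ jumps on average. In the plain representation, $D$ is an ellipsoid, possibly degenerate.

More generally, call a measurable $w:E\to[0,1]$ a \emph{$\tau$-frame} if $\Sigma=\int waa^Td\Lambda$ is finite and $w\ell_\Sigma\le\tau$ almost everywhere on $\{w>0\}$. Lemma~\ref{lem:leverage} provides the frame $w=1\wedge\tau/\ell$. We always take $D\subset\{w=1\}$.

The following reduction is used throughout. The drift, the Gaussian part and the jumps with $w=0$ form an independent summand common to $X$ and its approximations, so we may delete them when proving upper bounds. What remains lies in the range of $\Sigma$, and there is nothing to prove if $\Sigma=0$. For fixed $\tau$, all our bounds increase with the dimension. After a linear change of coordinates on that range, we may therefore assume the \emph{standard position}
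\begin{equation}\label{eq:standard}
\int waa^T\,d\Lambda=I,\qquad w|a|^2\le\tau .
\end{equation}

\section{Gaussian approximation of every infinitely divisible law}

\subsection{Preliminaries}

The first lemma says that a vector with non-degenerate clipped covariance is unlikely to fall close to a given convex surface. For $v\ne0$, write $\bar v=(1\wedge\sqrt\tau/|v|)\,v$.

\begin{lemma}\label{lem:shell}
Let $Y$ be infinitely divisible in $\R^P$, with Gaussian covariance $\Gamma$ and L\'evy measure $\mu$, and suppose that
\[
\tfrac12I\preceq\Gamma+\int\bar v\bar v^T\mu(dv)\preceq I .
\]
Then, for every non-empty closed convex set $\cC$ and every $\eta\ge\sqrt\tau$,
\begin{equation}\label{eq:shell}
\PP\big(0<\dist(Y,\cC)<\eta\big)\le16\sqrt P\,\eta .
\end{equation}
Consequently, for integrable $U$ and $U'$ independent of $Y$,
\begin{equation}\label{eq:transfer}
\dc(Y+U,Y+U')\le16\sqrt P\,\big(\mathcal W_1(U,U')+\sqrt\tau\big).
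\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\Gamma=0$. Let $q(t)=t/2+t^2/(8\eta)$. Let $\chi$ equal $0$ on $(-\infty,0]$, equal $q$ on $[0,2\eta]$, and continue with slope $q'(2\eta)=1$. Then $\chi$ is convex, non-decreasing and $1$-Lipschitz, and $\chi\ge q$ on $[-\eta,2\eta]$.

Put $\delta=\dist(\cdot,\cC)$ and $\varphi=\chi\circ\delta$. The function $\varphi$ is convex. A subgradient of norm at most one is given by $\Phi=0$ on $\cC$ and $\Phi=\chi'(\delta)\nabla\delta$ off $\cC$. Since $t\mapsto\ip{\Phi(y+tv)}v$ is non-decreasing,
\begin{align*}
\Delta(y,v):=\ip{\Phi(y+v)-\Phi(y)}{\bar v}
&\ge\ip{\Phi(y+\bar v)-\Phi(y)}{\bar v}\\
&\ge\varphi(y+\bar v)-\varphi(y)-\ip{\Phi(y)}{\bar v}\ \ge\ 0 .
\end{align*}
Suppose that $0<\delta(y)<\eta$. Then $\nabla\delta(y)$ is a unit vector, and $s=\ip{\nabla\delta(y)}{\bar v}$ lies in $[-\eta,\eta]$. Convexity gives $\delta(y+\bar v)\ge\delta(y)+s$, so $\varphi(y+\bar v)\ge q(\delta(y)+s)$. It follows that
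\[
\Delta(y,v)\ge q(\delta(y)+s)-q(\delta(y))-q'(\delta(y))s=\frac{s^2}{8\eta},
\qquad\text{and so}\qquad
\int\Delta(y,v)\,\mu(dv)\ge\frac1{16\eta}.
\]

Let $\Pi$ be the Poisson process of jumps of $Y$. The Mecke formula~\cite[Theorem~4.1]{LP} states that $\E\int g(v,\Pi)\Pi(dv)=\int\E g(v,\Pi+\delta_v)\mu(dv)$, where $\delta_v$ is the point mass at $v$. Adding a point $v$ changes $Y$ into $Y+v$. Hence, for every $r>0$,
\[
\E\int_{|v|>r}\Delta(Y,v)\,\mu(dv)
=\E\Big\langle\Phi(Y),\int_{|v|>r}\bar v\,(\Pi-\mu)(dv)\Big\rangle
\le\Big(\int|\bar v|^2\mu(dv)\Big)^{1/2}\le\sqrt P .
\]
Letting $r\downarrow0$ and using $\Delta\ge0$ proves~\eqref{eq:shell}.

For general $\Gamma$, with eigenvalues $\gamma_i$ and unit eigenvectors $e_i$, replace the Gaussian part by jumps $\pm re_i$, each of rate $\gamma_i/(2r^2)$, where $r\le\sqrt\tau$. The hypothesis is unchanged, and the resulting vectors converge in law to $Y$ as $r\downarrow0$. The set in~\eqref{eq:shell} is open, so the bound passes to the limit.

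Finally, $\PP(Y+u\in\cC)-\PP(Y\in\cC)\le\PP(0<\dist(Y,\cC)\le|u|)$. The opposite difference has the same bound with $\cC-u$ in place of $\cC$. Thus $\dc(Y+u,Y)\le16\sqrt P(|u|+\sqrt\tau)$. Conditioning on an optimal coupling of $U$ and $U'$ gives~\eqref{eq:transfer}.
\end{proof}

The second lemma bounds the Wasserstein error of the residual without any lower bound on its covariance. The logarithmic bound is a L\'evy analogue of Zhai's theorem~\cite{Zhai}, proved with Gaussian likelihood ratios in the spirit of~\cite{Bonis}. The other bound uses a self-bounding argument of the kind familiar from inductive proofs of the Berry--Esseen theorem.

\begin{lemma}\label{lem:wass}
Let $(R_t)$ be a centred L\'evy process in $\R^P$ without Gaussian part, whose L\'evy measure $\mu$ is carried by $\{|v|^2\le\tau\}$, where $\tau\le1$. Suppose that $S=\Cov R_1\preceq I$, and let $G_t\sim\mathcal N(0,tS)$. Then
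\[
\mathcal W:=\sup_{0\le t\le1}\mathcal W_1(R_t,G_t)\le C\sqrt{P\tau}\,\min\{\log(e/\tau),P^{3/2}\}.
\]
\end{lemma}

\begin{proof}
Fix $b\ge\tau$. Put $\Gamma_s=sS+bI$ and $\ip v{v'}_s=v^T\Gamma_s^{-1}v'$, with associated norm $|\cdot|_s$, and let $\zeta_s\sim\mathcal N(0,\Gamma_s)$. For a $1$-Lipschitz function $h$, define $h_s(y)=\E h(y+\zeta_s)$ and
\[
g_s(y)=\int\Big[h_s(y+v)-h_s(y)-\ip v{\nabla h_s(y)}-\tfrac12\ip v{\nabla^2h_s(y)v}\Big]\mu(dv).
\]
The derivative of $s\mapsto\E h_s(R_{t-s})$ is $-\E g_s(R_{t-s})$. Since $h_t(0)=\E h_0(G_t)$ and $|h_0-h|\le\sqrt{bP}$,
\begin{equation}\label{eq:duhamel}
|\E h(R_t)-\E h(G_t)|\le2\sqrt{bP}+\int_0^t|\E g_s(R_{t-s})|\,ds .
\end{equation}

The bracket in $g_s$ equals $\int_0^1\ip v{\nabla h_s(y+rv)-\nabla h_s(y)-r\nabla^2h_s(y)v}\,dr$. Shifting the Gaussian therefore gives $g_s(y)=\E\ip{\nabla h(y+\zeta_s)}{V}$, where
\[
V=\int\!\!\int_0^1v\,e(rv)\,dr\,\mu(dv),\qquad
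e(u)=\exp\big(\ip u{\zeta_s}_s-\tfrac12|u|_s^2\big)-1-\ip u{\zeta_s}_s .
\]
For $|u|^2,|u'|^2\le\tau$, the number $\alpha=\ip u{u'}_s$ lies in $[-1,1]$, and $\E[e(u)e(u')]=\exp(\alpha)-1-\alpha\in[0,\alpha^2]$. Hence
\begin{equation}\label{eq:gs}
\|g_s\|_\infty^2\le\E|V|^2\le\tau\iint\ip v{v'}_s^2\,\mu(dv)\mu(dv')
=\tau\tr\big((\Gamma_s^{-1}S)^2\big)\le\frac{P\tau}{(s+\tau)^2}.
\end{equation}
Taking $b=\tau$ in~\eqref{eq:duhamel} gives $\mathcal W\le\sqrt{P\tau}\,(2+\log(1+1/\tau))$, which is the first bound.

For the second, Gaussian integration by parts gives $|\partial_v^3\nabla h_s|\le\sqrt6\,|v|_s^3$. By Taylor's formula, $\mathrm{Lip}(g_s)\le\int|v|_s^3\mu(dv)$. Work in an eigenbasis of $S$, with eigenvalues $\lambda_i$. Then
\[
|v|_s^3\le\sqrt P\sum_i\frac{|v_i|^3}{(s\lambda_i+b)^{3/2}},\qquad\int|v_i|^3\mu(dv)\le\sqrt\tau\,\lambda_i .
\]
Therefore $\int_0^\infty\mathrm{Lip}(g_s)\,ds\le2P^{3/2}\sqrt{\tau/b}$, which equals $1/2$ for $b=16P^3\tau$. Moreover, $\E g_s(G_{t-s})=g_t(0)$, so~\eqref{eq:gs} gives
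\[
|\E g_s(R_{t-s})|\le\sqrt{P\tau}/t+\mathcal W\,\mathrm{Lip}(g_s).
\]
Substituting in~\eqref{eq:duhamel} yields $\mathcal W\le8P^2\sqrt\tau+\sqrt{P\tau}+\mathcal W/2$. As $\mathcal W$ is finite, $\mathcal W\le18P^2\sqrt\tau$.
\end{proof}

\subsection{A uniform bound over convex sets}

We can now prove the first main result.

\begin{theorem}\label{thm:convex}
Let $X$ be any infinitely divisible vector in $\R^P$, and let $N\ge P$. The leverage truncation of the plain representation at level $\tau=P/N$ keeps at most $N$ jumps on average, and its Gaussian approximation satisfies
\[
\dc(X,K+G)\le C\,\frac{P^{3/2}}{\sqrt N}\,\min\Big\{\log\frac{eN}P,\ P^{3/2}\Big\},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
In standard position, \eqref{eq:fixed} reads $\int\bar v\bar v^T\nu(dv)=I$, and $D=\{|v|^2\le\tau\}$. In particular $\Cov R\preceq I$. Write $R=R'+R''$ and $G=G'+G''$, each as a sum of two independent, identically distributed, infinitely divisible halves, with all terms independent. Then
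\[
\dc(X,K+G)\le\dc(K+R'+R'',\,K+R'+G'')+\dc(K+G''+R',\,K+G''+G').
\]
The common summands are $K+R'$ in the first term and $K+G''$ in the second. For both, the matrix in the hypothesis of Lemma~\ref{lem:shell} is
\[
\int_{D^c}\bar v\bar v^T\nu(dv)+\frac12\int_Dvv^T\nu(dv),
\]
which lies between $I/2$ and $I$. By~\eqref{eq:transfer}, the total is at most $32\sqrt P\,(\mathcal W_1(R',G')+\sqrt\tau)$. Lemma~\ref{lem:wass} with $t=1/2$ completes the proof.
\end{proof}

\section{Bounds in total variation}\label{sec:tv}

\subsection{A comparison inequality}

Under (S), the jumps smooth arbitrary bounded functions, with constants that do not depend on the dimension.

\begin{lemma}\label{lem:smooth}
Let $Y$ be infinitely divisible in $\R^P$, with Gaussian covariance $\Gamma$ and a representation satisfying {\rm(S)}. Suppose that $w:E\to[0,1]$ satisfies $w|a|^2\le\tau$ and $\Gamma+\int waa^Td\Lambda\succeq c_0I$, where $c_0>0$. Then the law of $Y$ is a mixture $(1-\alpha)\pi_0+\alpha\pi_1$, with $\alpha\le Pe^{-c/\tau}$, that has the following property. For every $g\in C_c^\infty(\R^P)$ with $|g|\le1$, the function $h=\int g(\cdot+y)\pi_0(dy)$ satisfies
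\[
|\nabla^kh|\le C,\qquad1\le k\le10 .
\]
The constants depend only on $\rho$ and $c_0$.
\end{lemma}

\begin{proof}
Let $\psi$ be the probability density proportional to $u^{22}(1-u)^{22}$ on $[0,1]$, and let $\rho'=\rho/\max\psi$. By (S), each coordinate of $\xi_x$ can be generated so that, with probability $\rho'$, it is a translate of a variable with density $\psi$. Call such a coordinate \emph{smooth}.

Choose $E_0\subset E$ of finite measure with $\Gamma+\int_{E_0}waa^Td\Lambda\succeq c_0I/2$. Condition on everything except the Gaussian part and the values of the smooth coordinates attached to marks in $E_0$. Then $Y=y_0+V\zeta$, where $\zeta$ has finitely many independent coordinates, each standard normal or with density $\psi$. Writing $x_i$ for the marks and $a_j$ for the columns of $a$, we have
\[
VV^T\succeq\Xi:=\Gamma+\sum_{x_i\in E_0}w(x_i)\sum_{j\text{ smooth}}a_j(x_i)a_j(x_i)^T,
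\qquad\E\,\Xi\succeq c_1I,\quad c_1=\rho'c_0/2 .
\]

The matrix Chernoff inequality~\cite[Theorem~1.1]{Tropp} concerns a sum of independent positive semidefinite $P\times P$ matrices of operator norm at most $\tau$, with total mean at least $c_1I$. It bounds by $Pe^{-c_1/(8\tau)}$ the probability that the least eigenvalue is at most $c_1/2$. This applies to $\Xi$, because $\Gamma$ can be cut into small deterministic pieces, and a compound Poisson sum is a total variation limit of compound binomial sums with the same mean. Let $\pi_0$ be the law of $Y$ given $\Xi\succeq c_1I/2$. If this event is null, take $\alpha=1$ and $\pi_0=\mathcal N(0,I)$.

On this event, $V^+=V^T(VV^T)^{-1}$ has operator norm at most $(2/c_1)^{1/2}$. For a tensor $U$ of order $k$, put $U'=(V^+)^{\otimes k}U$, so that $|U'|\le C|U|$. Let $\phi$ be the density of $\zeta$. Since $VV^+=I$, integration by parts gives
\[
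\E_\zeta\ip U{\nabla^kg(y+V\zeta)}
=(-1)^k\,\E_\zeta\Big[g(y+V\zeta)\sum_{j_1,\dots,j_k}U'_{j_1\cdots j_k}
\frac{\partial_{j_1}\cdots\partial_{j_k}\phi(\zeta)}{\phi(\zeta)}\Big].
\]
Each ratio is a product, over its distinct indices, of independent centred factors with bounded second moments. Ratios with different index sets are therefore orthogonal, and each index set arises from at most $k^k$ tuples. The sum thus has $L^2$ norm at most $C|U'|$. Averaging over the conditioning gives $|\ip U{\nabla^kh}|\le C|U|$ for every $U$.
\end{proof}

\begin{proposition}\label{prop:compare}
Assume {\rm(S)}. Let $w$ be a $\tau$-frame with matrix $\Sigma$, and let $D\subset\{w=1\}$, with $\Lambda(D^c)<\infty$ and $|\E\xi_x|\le M$ on $D$. Let $\tilde R$ be a centred infinitely divisible vector, independent of $K$, with $\Cov\tilde R=\Cov R$. Suppose that $\tilde R$ has a regular representation, possibly empty, whose marks satisfy $\ell_\Sigma\le\tau$. Let $\Theta_k$ and $\tilde\Theta_k$ be the cumulant tensors of $R$ and $\tilde R$ in standard position. Then
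\begin{equation}\label{eq:cumulant}
|\Theta_k|+|\tilde\Theta_k|\le C\sqrt P\,\tau^{k/2-1},\qquad3\le k\le9,
\end{equation}
and
\begin{equation}\label{eq:compare}
\dtv(K+R,K+\tilde R)\le C\Big(\sum_{k=3}^5|\Theta_k-\tilde\Theta_k|+\sqrt P\,\tau^2\Big).
\end{equation}
\end{proposition}

\begin{proof}
Work in standard position, and put $\Sigma_D=\int_Daa^Td\Lambda\preceq I$. Use tildes for the representation and the Gaussian covariance of $\tilde R$. For the marks of either residual, $(\rho/12)I\preceq\E\xi\xi^T\preceq2M^2I$. Equality of the covariances therefore implies
\begin{equation}\label{eq:sandwich}
c\,\Sigma_D\preceq\tilde\Gamma+\int\tilde a\tilde a^Td\tilde\Lambda\preceq C\,\Sigma_D .
\end{equation}

For two marks in $D$ we have $|a^Ta'|\le\tau$. Hence, for $k\ge2$,
\begin{equation}\label{eq:gram}
\int_D\!\int_D|a^Ta'|^k\,d\Lambda\,d\Lambda\le\tau^{k-2}\tr(\Sigma_D^2)\le P\tau^{k-2}.
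\end{equation}
By~\eqref{eq:sandwich}, the same bound holds for the marks of $\tilde R$, up to a constant.

The Marcinkiewicz--Zygmund inequality and the bound on $\E\xi$ give $\|\ip y\xi\|_{10}\le C|y|$ for every vector $y$. Applying Minkowski's inequality to the rows of a matrix $V$ gives $\|V\xi\|_{10}\le C|V|$. We use this once for each of two independent innovations. Since $\Theta_k=\int_D\E(a\xi)^{\otimes k}d\Lambda$,
\[
|\Theta_k|^2=\int_D\!\int_D\E\ip{a\xi}{a'\xi'}^k\,d\Lambda\,d\Lambda
\le C\int_D\!\int_D|a^Ta'|^k\,d\Lambda\,d\Lambda .
\]
This and its analogue for $\tilde R$ prove~\eqref{eq:cumulant}. Similarly, $\int_D\E|a\xi|^{10}d\Lambda\le CP\tau^4$, and the same holds for $\tilde R$.

To prove~\eqref{eq:compare} we may assume $\sqrt P\tau^2\le1$. Let $(R_t)$ and $(\tilde R_t)$ be independent L\'evy processes whose values at time one have the laws of $R$ and $\tilde R$, with generators $\mathcal L$ and $\tilde{\mathcal L}$. As in Theorem~\ref{thm:convex}, replace the two halves of $R$ in turn. The common summand $Y$ is distributed first as $K+R_{1/2}$ and then as $K+\tilde R_{1/2}$. Give the marks of $\tilde R$ weight one. By~\eqref{eq:standard} and~\eqref{eq:sandwich}, Lemma~\ref{lem:smooth} applies in both cases.

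With $g$ and $h$ as in that lemma, differentiating $t\mapsto\E h(R_t+\tilde R_{1/2-t})$ gives
\[
|\E g(Y+R_{1/2})-\E g(Y+\tilde R_{1/2})|\le2Pe^{-c/\tau}+\tfrac12\|(\mathcal L-\tilde{\mathcal L})h\|_\infty .
\]
Expand both generators by Taylor's formula, with remainder of order ten. The second-order terms cancel, and $|\nabla^kh|\le C$, so
\[
\|(\mathcal L-\tilde{\mathcal L})h\|_\infty\le C\sum_{k=3}^9|\Theta_k-\tilde\Theta_k|+CP\tau^4 .
\]
By~\eqref{eq:cumulant}, the terms with $k\ge6$ are at most $C\sqrt P\tau^2$. Also $Pe^{-c/\tau}\le CP\tau^4\le C\sqrt P\tau^2$. Taking the supremum over $g$ proves~\eqref{eq:compare}.
\end{proof}

\subsection{Rates for regular representations}

The jump budget in~\eqref{eq:fixed} leaves room to match one more cumulant. Take the leverage truncation $D=\{\ell\le\tau\}$, and put $s=\sqrt{\tau/\ell}\ge1$ on $D$. For $r\in\{3,4\}$, let $R^{[r]}$ be the centred infinitely divisible vector, independent of $K$, with jumps $sa\xi$, mark intensity $s^{-r}\Lambda$ on $D$, and Gaussian covariance
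\[
\int_D(1-s^{2-r})\,a\,\E[\xi\xi^T]\,a^T\,d\Lambda .
\]
Thus a few of the discarded marks are retained and enlarged to the truncation boundary.

\begin{theorem}\label{thm:tv}
Let $X$ be infinitely divisible in $\R^P$ with a regular representation. Let $N\ge P$, and use the leverage truncation at level $\tau=P/N$. Each of $K+G$, $K+R^{[3]}$ and $K+R^{[4]}$ has at most $N$ jumps on average, and
\[
\dtv(X,K+G)\le C\frac P{\sqrt N},\qquad\dtv(X,K+R^{[3]})\le C\frac{P^{3/2}}N .
\]
If the representation is symmetric, then
\[
\dtv(X,K+G)\le C\frac{P^{3/2}}N,\qquad\dtv(X,K+R^{[4]})\le C\frac{P^{5/2}}{N^2}.
\]
The constant depends only on $\rho$ and $M$. In particular, it is absolute for laws with radially non-increasing L\'evy densities.
\end{theorem}

\begin{proof}
Since $s^{-r}\le\ell/\tau$ on $D$, the expected number of jumps is at most $\int(1\wedge\ell/\tau)d\Lambda\le N$. The vector $R^{[r]}$ has the same covariance and the same $r$th cumulant tensor as $R$, and its marks have leverage $\tau$. Proposition~\ref{prop:compare} therefore applies to $R^{[r]}$, and also to $G$. Under symmetry all odd cumulants vanish.

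In the four cases listed, the cumulants agree below order $k=3,4,4,6$, respectively. By~\eqref{eq:cumulant} and~\eqref{eq:compare}, the error is at most $C\sqrt P\,\tau^{k/2-1}$.
\end{proof}

\section{Examples and lower bounds}

\subsection{Poisson vectors}

Let $N\ge P$, and let $X$ have independent Poisson coordinates of mean $2N/P$. Any truncation that keeps at most $N$ jumps on average discards a positive rate from some coordinate. That coordinate of $K+G$ has no atoms, whereas the corresponding coordinate of $X$ has an atom of mass at least $c\sqrt{P/N}$. Since hyperplanes are convex,
\[
\dc(X,K+G)\ge c\sqrt{P/N},\qquad\text{while}\qquad\dtv(X,K+G)=1 .
\]
So the order $N^{-1/2}$ in Theorem~\ref{thm:convex} is optimal in every dimension, and Theorem~\ref{thm:tv} fails without a regularity assumption.

\subsection{Gamma and normal-Gamma processes}

For $\lambda>0$, consider the L\'evy measures
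\[
\nu_+(dx)=\lambda x^{-1}e^{-\sqrt\lambda\,x}\,\mathbf 1(x>0)\,dx,\qquad
\nu_0(dx)=\lambda|x|^{-1}e^{-\sqrt\lambda\,|x|}\,dx .
\]
The first belongs to a Gamma process. The second belongs to the normal-Gamma process given by~\eqref{eq:nvm} with $\beta=0$ and $Q(dz)=\lambda z^{-1}e^{-\lambda z/2}dz$. The vector of $P$ successive unit increments of either process is self-decomposable.

Replacing the process by any stochastically continuous process with independent increments gives a vector with independent, infinitely divisible coordinates. The next theorem covers all such replacements, including those of Theorem~\ref{thm:tv}.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c>0$ with the following property. Let $N\ge P$ and $\lambda=C_0N/P$. Let $X^+$ and $X^0$ be the vectors of $P$ increments of the two processes above. Let $Y$ have independent, infinitely divisible coordinates, with any drifts and Gaussian parts, and with L\'evy measures of combined mass at most $N$. Then
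\[
\dtv(X^+,Y)\ge c\Big(1\wedge\frac{P^{3/2}}N\Big),\qquad
\dtv(X^0,Y)\ge c\Big(1\wedge\frac{P^{5/2}}{N^2}\Big).
\]
If jumps are only discarded, so that these L\'evy measures are dominated by $\nu_+$ or by $\nu_0$, respectively, then
\[
\dtv(X^+,Y)\ge c\Big(1\wedge\frac P{\sqrt N}\Big),\qquad
\dtv(X^0,Y)\ge c\Big(1\wedge\frac{P^{3/2}}N\Big).
\]
\end{theorem}

\begin{proof}
At least $P/2$ coordinates of $Y$ have a L\'evy measure $\nu'$ of mass $m\le2\lambda/C_0$. Fix one of them. Let $\nu$ be $\nu_+$ or $\nu_0$. Let $\Psi$ and $\Psi'$ be the characteristic exponents of the target coordinate and its approximation, and let $\delta$ be the total variation distance between them. We choose $C_0$ last, and note that $\lambda\ge C_0$.

The target coordinate has variance at most $2$, so $|e^\Psi|\ge e^{-9}$ on $[-3,3]$. Also $|e^\Psi-e^{\Psi'}|\le2\delta$. We may assume $\delta\le e^{-9}/4$, since otherwise the lower bounds on $\delta$ below are immediate. By continuity, $|\Psi-\Psi'|\le C\delta$ on $[-3,3]$.

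For $k\in\{3,4,6\}$, the $k$th central difference annihilates quadratic polynomials. Hence
\[
\sum_{j=0}^k(-1)^j\binom kj\Psi(k/2-j)=i^kI_k,\qquad I_k:=\int\big(2\sin(x/2)\big)^k\nu(dx).
\]
Defining $I_k'$ from $\nu'$ in the same way, we obtain
\begin{equation}\label{eq:Ik}
|I_k-I_k'|\le C\delta .
\end{equation}
Substitute $x=y/\sqrt\lambda$ and use dominated convergence. This shows that, for large $\lambda$, $I_k$ lies between two positive constant multiples of $\lambda^{1-k/2}$. This holds for $k=3,4$ when $\nu=\nu_+$, and for $k=4,6$ when $\nu=\nu_0$.

H\"older's inequality gives
\[
|I_3'|^4\le m\,(I_4')^3,\qquad(I_4')^3\le m\,(I_6')^2 .
\]
Suppose that $\nu=\nu_+$ and $\delta\le c_1\lambda^{-1}$, with $c_1$ small. Then~\eqref{eq:Ik} gives $I_3'\ge c\lambda^{-1/2}$ and $I_4'\le C\lambda^{-1}$, so $m\ge c_2\lambda$. If $\nu=\nu_0$ and $\delta\le c_1\lambda^{-2}$, then $I_4'\ge c\lambda^{-1}$ and $I_6'\le C\lambda^{-2}$, and again $m\ge c_2\lambda$. The constant $c_2$ does not depend on $C_0$, so both are impossible when $C_0>2/c_2$. Thus $\delta\ge c\lambda^{-1}$ for $\nu_+$, and $\delta\ge c\lambda^{-2}$ for $\nu_0$.

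Now suppose that $\nu'\le\nu$. The interval $[\lambda^{-1/2},2\lambda^{-1/2}]$ has $\nu$-measure $c_3\lambda$, with $c_3>0$ absolute. For large $C_0$, its $(\nu-\nu')$-measure is at least $c_3\lambda/2$. For $\nu_0$ this gives $I_4-I_4'\ge c\lambda^{-1}$. For $\nu_+$ it gives
\[
I_3-I_3'\ge c\lambda^{-1/2}-8\,\nu_+\big((2\pi,\infty)\big)\ge\tfrac12c\lambda^{-1/2}.
\]
By~\eqref{eq:Ik}, $\delta\ge c\lambda^{-1}$ for $\nu_0$, and $\delta\ge c\lambda^{-1/2}$ for $\nu_+$.

Finally, two product measures with marginal distances $\delta_j$ are at total variation distance at least $c\min\{1,(\sum_j\delta_j^2)^{1/2}\}$~\cite[Theorem~1]{Kontorovich}. That result is stated for finite spaces, and it applies here after each coordinate is mapped to the indicator of an optimal set. Using it with the coordinates selected above proves all four bounds.
\end{proof}

\section{Linear SDEs}

\subsection{Truncation of the subordinator}

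We return to the NVM integral~\eqref{eq:nvm}, and write $m_j(\epsilon)=\int_{(0,\epsilon]}z^jQ(dz)$. Given a bounded measurable threshold $\epsilon(u)\ge0$, we define two approximations of $W$. Both keep the subordinator jumps with $z>\epsilon(u)$. Below, $m_j$ stands for $m_j(\epsilon(u))$, and nothing is changed where $\epsilon(u)=0$.
\begin{itemize}
\item In $W^{(1)}$, the other jumps are replaced by a Gaussian process with independent increments, with mean $\beta m_1\,du$ and covariance $(m_1I+m_2\beta\beta^T)\,du$. For scalar noise and constant $\epsilon$, this is the scheme of~\cite{TKG}.
\item In $W^{(2)}=\beta\tilde Z+B(\tilde Z)$, the clock $\tilde Z$ has the kept jumps, additional jumps of size $\epsilon(u)$ at rate $m_2/\epsilon(u)^2$, and drift $m_1-m_2/\epsilon(u)\ge0$.
\end{itemize}
Both processes have independent increments, and both are Gaussian given finitely many subordinator jumps. Put $X^{(r)}=\int_0^Tf\,dW^{(r)}$. Skewness enters through the number
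\[
\kappa=T\int(1\wedge|\beta|^2z)\,Q(dz),
\]
which is always finite and vanishes when $\beta=0$.

\begin{theorem}\label{thm:nvm}
Let $X$ be as in~\eqref{eq:nvm}, with any driftless subordinator. The following hold for $r=1,2$, with an absolute constant $C$.
\begin{itemize}
\item[\rm(a)] For every $N\ge P+\kappa$ there is a threshold $\epsilon(\cdot)$ for which $W^{(r)}$ has at most $N$ jumps on average, and
\[
\dtv(X,X^{(r)})\le C\sqrt P\,\Big(\frac{P+\kappa}N\Big)^r .
\]
\item[\rm(b)] Let the threshold be a constant $\epsilon>0$, with $N_\epsilon=TQ((\epsilon,\infty))>0$. Put $J=\int_0^Tff^Tdu$ and $L=T\sup_u\tr(f(u)^TJ^+f(u))$. Then
\[
\dtv(X,X^{(r)})\le C\sqrt P\,\Big(\frac L{N_\epsilon}+|\beta|^2\epsilon\Big)^r .
\]
\end{itemize}
\end{theorem}

\begin{proof}
For any $\Sigma$, the leverage has the form $\ell_\Sigma(u,z)=z\ell_0(u)$. Let $D=\{z\le\epsilon(u)\}$. Suppose that $w$ is a $\tau$-frame with $D\subset\{w=1\}$, and that
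\begin{equation}\label{eq:threshold}
\epsilon(u)\max\{\ell_0(u),|\beta|^2\}\le\tau\qquad\text{for almost every $u$ with }\epsilon(u)>0 .
\end{equation}
We first show that then $\dtv(X,X^{(r)})\le C\sqrt P\tau^r$. We may assume $\tau\le1$.

The mean $\theta=\sqrt z\beta$ of the innovation satisfies $|\theta|^2\le\tau$, both on $D$ and for the additional marks of $W^{(2)}$. Both approximations preserve the mean and covariance of the discarded part, so Proposition~\ref{prop:compare} applies. By the formula for Gaussian moments, $\Theta_k$ is a linear combination, with absolute coefficients, of symmetrisations of the tensors
\[
\Theta_{i,j}=\int_D(a\theta)^{\otimes i}\otimes(aa^T)^{\otimes j}\,d\Lambda,\qquad i+2j=k .
\]
In standard position, \eqref{eq:gram} gives
\[
|\Theta_{i,j}|^2=\int_D\!\int_D\ip{a\theta}{a'\theta'}^i\,|a^Ta'|^{2j}\,d\Lambda\,d\Lambda
\le\tau^i\,P\tau^{k-2}=P\tau^{2(i+j-1)} .
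\]
The same bound holds for the additional marks, up to a constant. For $k\ge3$ we have $i+j\ge2$, so~\eqref{eq:compare} proves the claim for $r=1$. The integrand of $\Theta_{i,j}$ is $z^{i+j}$ times a function of $u$, and the additional jumps reproduce $m_2$. For $r=2$ the terms with $i+j=2$ therefore cancel, and the others are at most $C\sqrt P\tau^2$. This proves the claim.

For (a), take $\tau=(P+\kappa)/N$, the frame of Lemma~\ref{lem:leverage}, and $\epsilon(u)=\tau/\max\{\ell_0(u),|\beta|^2\}$. This threshold is bounded because $|f|$ is bounded below. The expected number of jumps is at most
\[
\int\Big(1\wedge\frac z{\epsilon(u)}\Big)d\Lambda
\le\int\Big(1\wedge\frac\ell\tau\Big)d\Lambda+\frac T\tau\int(\tau\wedge|\beta|^2z)\,Q(dz)
\le\frac{P+\kappa}\tau=N .
\]
For (b), take $w=1\wedge\epsilon/z$. Then $\Sigma=J\int(z\wedge\epsilon)Q(dz)$, and the scalar factor is at least $\epsilon N_\epsilon/T$. Hence $w\ell_\Sigma\le\epsilon\ell_0\le L/N_\epsilon$ almost everywhere, and we may take $\tau=L/N_\epsilon+|\beta|^2\epsilon$.
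\end{proof}

Part (b) gives the scheme of~\cite{TKG} a total variation guarantee that depends on the subordinator only through the expected number of kept jumps. It covers the normal-Gamma process, although the standardised residual of that process has no Gaussian limit.

\subsection{State space models}

Consider~\eqref{eq:sde} with $H\ne0$, an NVM process $W$ as in~\eqref{eq:nvm}, and an initial state independent of $W$. Fix times $0=t_0<\dots<t_n=T$. Let the data be drawn from any conditional law given the states at these times.

\begin{corollary}\label{cor:ssm}
Suppose that $\kappa\le n\kappa_0$, and let $m\ge p+\kappa_0$. For $r=1,2$ there is an approximation $W^{(r)}$ with at most $nm$ jumps on average, under which the joint law of the states $X(t_0),\dots,X(t_n)$ and the data changes in total variation by at most
\[
\delta_r=C\sqrt{np}\,\Big(\frac{p+\kappa_0}m\Big)^r .
\]
The constant is absolute. Now give $(A,H,\beta,Q)$ any prior supported on such models, with thresholds chosen measurably in the parameters. Then the exact and approximate posteriors of the parameters and states are within $2\delta_r$ in total variation, on average over the prior predictive law of the data.
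\end{corollary}

\begin{proof}
Stack the $n$ innovations $\int_{t_{k-1}}^{t_k}e^{A(t_k-u)}H\,dW(u)$ into one vector. It has the form~\eqref{eq:nvm} with $P=np$, so Theorem~\ref{thm:nvm}(a) applies with $N=nm$. In both models the states and data are obtained from this vector by the same Markov kernel, which gives the first claim.

The bound is uniform, so it also holds for the joint laws that include the parameters. For any two joint laws, the triangle inequality bounds the mean distance between their conditional laws by the distance between the joint laws plus the distance between the marginals. This gives $2\delta_r$.
\end{proof}

When $\kappa_0\le p$, any fixed accuracy is therefore reached with order $n^{1/2}p^{3/2}$ jumps per step for $W^{(1)}$, and order $n^{1/4}p^{5/4}$ for $W^{(2)}$. No stability, controllability or moment assumption is involved. Theorem~\ref{thm:lower} shows that neither power of $n$ can be reduced uniformly over models, even for $p=1$, $A=0$ and normal-Gamma noise.

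\section{Conclusions}

Gaussian replacement of small jumps does not need a central limit theorem for the residual. When jumps are ranked by leverage, a number of them polynomial in the dimension suffices over convex sets, for every infinitely divisible law. For radially non-increasing L\'evy densities, the worst-case total variation error is determined up to constants in both $P$ and $N$. For NVM noise, one extra atom and a drift in the subordinator attain the optimal symmetric rate, subject to the correction for skewness, and keep the conditionally Gaussian structure used by Rao--Blackwellised filters.

Three questions remain. We have not determined the best power of $P$ in Theorem~\ref{thm:convex}. Our lower bounds are worst-case statements about replacing the driving noise, and a fixed model may admit faster rates. Finally, we have counted only jumps. The proof of Lemma~\ref{lem:leverage} gives a convergent iteration for $\Sigma$, but we have not bounded its running time or the cost of sampling the kept marks.

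\begin{thebibliography}{99}

\bibitem{AR} S.~Asmussen and J.~Rosi\'nski. Approximations of small jumps of L\'evy processes with a view towards simulation. \emph{J. Appl. Probab.}, 38:482--493, 2001.

\bibitem{Ball} K.~Ball. The reverse isoperimetric problem for Gaussian measure. \emph{Discrete Comput. Geom.}, 10:411--420, 1993.

\bibitem{BC} V.~Bally and L.~Caramellino. Asymptotic development for the CLT in total variation distance. \emph{Bernoulli}, 22:2442--2485, 2016.

\bibitem{BQ} V.~Bally and Y.~Qin. Total variation distance between a jump-equation and its Gaussian approximation. \emph{Stoch. Partial Differ. Equ. Anal. Comput.}, 10:1211--1260, 2022.

\bibitem{Bentkus} V.~Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{J. Statist. Plann. Inference}, 113:385--402, 2003.

\bibitem{Bonis} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields}, 178:827--860, 2020.

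\bibitem{CDM} A.~Carpentier, C.~Duval, and E.~Mariucci. Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57:901--939, 2021.

\bibitem{Chi} Z.~Chi. Nonnormal small jump approximation of infinitely divisible distributions. \emph{Adv. Appl. Probab.}, 46:963--984, 2014.

\bibitem{CP} M.B.~Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{Proc. 47th ACM Symposium on Theory of Computing}, 2015.

\bibitem{CR} S.~Cohen and J.~Rosi\'nski. Gaussian approximation of multivariate L\'evy processes with applications to simulation of tempered stable processes. \emph{Bernoulli}, 13:195--210, 2007.

\bibitem{CT} R.~Cont and P.~Tankov. \emph{Financial Modelling with Jump Processes}. CRC Press, 2004.

\bibitem{FKS} J.~Fox, M.~Kwan, and H.~Spink. Geometric and o-minimal Littlewood--Offord problems. \emph{Ann. Probab.}, 51:101--126, 2023.

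\bibitem{GRK} S.~Godsill, M.~Riabiz, and I.~Kontoyiannis. The L\'evy state space model. arXiv:1912.12524, 2019.

\bibitem{GZZ} F.~G\"otze, A.Yu.~Zaitsev, and D.~Zaporozhets. An improved multivariate version of Kolmogorov's second uniform limit theorem. arXiv:1912.13296.

\bibitem{GK} A.~Grebennikov and M.~Kwan. Geometric Littlewood--Offord problems via lattice point counting. Preprint, 2025.

\bibitem{KOT} A.~Kohatsu-Higa, S.~Ortiz-Latorre, and P.~Tankov. Optimal simulation schemes for L\'evy driven stochastic differential equations. \emph{Math. Comp.}, 83:2293--2324, 2014.

\bibitem{Kontorovich} A.~Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368, 2024.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LeCam} L.~Le Cam. On the distribution of sums of independent random variables. In \emph{Bernoulli, Bayes, Laplace Anniversary Volume}, pages 179--202. Springer, 1965.

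\bibitem{Ling} Z.~Ling. The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195, 2026.

\bibitem{Maronna} R.A.~Maronna. Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.}, 4:51--67, 1976.

\bibitem{Rosinski} J.~Rosi\'nski. Series representations of L\'evy processes from the perspective of point processes. In \emph{L\'evy Processes: Theory and Applications}, pages 401--415. Birkh\"auser, 2001.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{TKG} M.~Tapia Costa, I.~Kontoyiannis, and S.~Godsill. Generalised shot noise representations of stochastic systems driven by non-Gaussian L\'evy processes. arXiv:2305.05931, 2023. Published in \emph{Adv. Appl. Probab.}, 56:1215--1250, 2024.

\bibitem{Tropp} J.A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

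\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170:821--845, 2018.

\bibitem{Zhilova} M.~Zhilova. Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106, 2026.

\end{thebibliography}

\end{document}
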